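# A ln n Threshold for the Class Cover Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cannon and Cowen gave a $(\ln n+1)$-approximation algorithm for the class cover problem, and argued that far better is possible in Euclidean space of fixed dimension. We prove that for every $\epsilon>0$ there is a fixed dimension $d$ in which approximating class cover within $(1-\epsilon)\ln n$ is NP-hard. The same holds for covering points by given unit balls or halfspaces. Thus the threshold of general set cover, including its leading constant, is already approached by geometric instances of bounded dimension. The dimension must depend on $\epsilon$, because a ratio of $(1-1/d+o(1))\ln n$ is achievable in $\Re^d$.

## 1 Introduction

Many classifiers store a few training points and label a new point by its distance from them. Cannon and Cowen [3] posed the choice of these points as an optimization problem. Let $B$ and $R$ be disjoint sets of *blue* and *red* points in $\Re^d$, with $|B|+|R|=n$. The *class cover* problem is

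$$\text{Minimize } |S| \quad\text{subject to}\quad \max_{v\in B}\operatorname{dist}(v,S)<\min_{v\in R}\operatorname{dist}(v,S),\qquad S\subseteq B .$$

In the *variable-radius* version of Priebe, DeVinney and Marchette [20], each center receives the largest open ball around it that has no red point, and these balls must cover $B$. Its optimum is the domination number of the class cover catch digraph. Our results apply to both versions.

For arbitrary distances the problem is understood. The greedy algorithm achieves $\ln n+1$ [3], and class cover contains dominating set, so it inherits the hardness theory of set cover. That theory began with the $\Omega(\log n)$ bound of Lund and Yannakakis [15]. Feige [8] found the threshold $(1-\epsilon)\ln n$, and Moshkovitz [16] and Dinur and Steurer [7] established it assuming only P $\ne$ NP.

Data, however, usually come as vectors with a fixed number of features, and one would like to know how much this helps. For fixed $d$, an approximation scheme is stated in [3]. It invokes the scheme of Hochbaum and Maass [11], which applies to freely placed balls, whereas class cover prescribes the available centers. In the plane the conclusion can be recovered from Mustafa and Ray [18]. In every fixed dimension, Brönnimann and Goodrich [2] achieve $O(\log \mathrm{OPT})$.

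The published lower bounds are far from logarithmic. Chan and Grant [4] proved APX-hardness for given unit balls in $\Re^3$. A recent preprint [22] rules out every constant factor for covering points by lines. Pach and Tardos [19] proved logarithmic lower bounds for geometric $\epsilon$-nets, which limit rounding of the linear program but not other algorithms. Hardness of logarithmic order is known for abstract set systems with pairwise intersections of size at most one [10, 14]. For maximum coverage, Bhore, Chan and Manurangsi [1] recover the general threshold $1-1/e$ with boxes of large fixed dimension. Their dimension grows with the size of the sets, so that construction cannot give an unbounded gap.

**Our results.** We prove that approximating class cover within $(1-\epsilon)\ln n$ is NP-hard in dimension $d=O(\epsilon^{-23})$ (Theorem 2.13). The reduction is deterministic. In particular, unless P $=$ NP, the approximation scheme stated in [3] does not exist for large $d$, and the leading constant of the greedy algorithm is the best one valid in all fixed dimensions. We have not tried to optimize the exponent 23.

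Section 2 proves the hardness theorem. Section 3 shows by standard methods that the dimension must be at least $1/\epsilon$. Sections 4 and 5 discuss consequences and open problems.

## 2 Hardness results

In Feige's reduction, an element divides the possible labels of a vertex among $D$ provers. A set names a prover and a label, and covers the element if that prover received that label. A family naming $g$ labels per prover, with no agreement between provers, misses about an $e^{-g}$ fraction of the elements. This set system has unbounded VC-dimension, so balls of fixed dimension cannot realize it.

We keep the division among provers, but replace each set by many copies, each of which sees only a masked part of the element. Only $O(\log n)$ decisions can be masked in this way. We must therefore hash the labels into $O(\log n)$ cells, and a cheating family can then obstruct some cells entirely. Two further provers repair those cells at a small additional cost.

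Throughout, $\log$ has base 2, and bit strings are added bitwise modulo 2.

### 2.1 Tapes and windows

A *tape* with $M$ positions is a pair of sequences $x_1,\dots,x_M$ and $y_1,\dots,y_M$. The symbols $x_p,y_p$ are bit strings of a length prescribed for position $p$. A *window* at $p$ specifies
$$y_1,\dots,y_p\quad\text{and}\quad x_p,\dots,x_M .$$
A tape *matches* a window if it agrees with these symbols. A tape *flips* at $p$ if the last bits of $x_p$ and $y_p$ differ. A *flip window* at $p$ is a window with those two bits erased. A tape matches it if it agrees with the remaining bits and flips at $p$. Windows are essentially the digit rectangles of Pach and Tardos [19].

A *tape system* with $f$ fields is a set cover instance of the following form. Each element has $f$ fields, each holding a tape or a window in a format fixed for that field. A set names some of the fields. It supplies a window or flip window for each named field holding a tape, and a tape for each named field holding a window. It covers an element when all of these match.

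**Proposition 2.1** *Consider a tape system with $f$ fields, $N$ elements and $m$ sets, in which every element is covered by some set. In polynomial time we can construct at most $2N+m+1$ rational red and blue points in $\Re^{6f+1}$ for which both versions of class cover have the same optimum as the tape system.*

**Proof:** Read a tape as the two bit strings $y_1y_2\cdots y_M$ and $x_Mx_{M-1}\cdots x_1$. A window specifies a prefix of each. A flip window also requires the next bits to differ.

Put $b=64f$, and let $[s]=\sum_k s_kb^{-k}$ for a bit string $s$. For a proposed prefix $\alpha$ of length $\ell$, put $\delta=b^{\ell+1}([s]-[\alpha])$. If $\alpha$ is a prefix of $s$, then $\delta$ exceeds the next bit of $s$ (zero if there is none) by a number in $[0,2/b]$. Otherwise $|\delta|\ge b/2$. Let $\delta_x,\delta_y$ be these quantities for the two strings. Use the penalty
$$(\delta_x^2+\delta_y^2)/b\qquad\text{or}\qquad(\delta_x^2+\delta_y^2)/b+4(\delta_x+\delta_y-1)^2$$
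for a window or a flip window, respectively. The penalty lies in $[0,9/b]$ for a match, and is at least 2 otherwise.

Each penalty is a quadratic polynomial in two numbers determined by the tape, with coefficients determined by the window. It is therefore an inner product in six dimensions. Summing over the named fields, we obtain a vector $P\in\Re^{6f}$ for each element and a vector $C\in\Re^{6f}$ for each set, such that $\langle P,C\rangle\le 1/2$ if the set covers the element and $\langle P,C\rangle\ge2$ otherwise. Merge elements with equal vectors, and likewise sets.

Let $\eta$ be the square of a small positive rational. The blue points are
$$p=\left(\eta P,\ \tfrac12\eta^2|P|^2\right),\qquad c=\left(-\eta C,\ 1-\eta^2-\tfrac12\eta^2|C|^2\right).$$
The red points are $r_0=(0,-\eta^2)$ and, for each $p$, the point $p-(0,\eta^{3/2})$. As $\eta\to0$,
$$|p-c|^2=1+2\eta^2(\langle P,C\rangle-1)+O(\eta^4),\qquad |c-r_0|^2=1+\tfrac14\eta^4|C|^4 .$$
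For a small enough $\eta$ with polynomially many bits, the following hold. The nearest red point to $c$ is at distance between 1 and $1+O(\eta^4)$. The blue points in the red-free ball around $c$ are all the set points and the points of the elements it covers, and all of these are at distance less than 1. The red-free ball around $p$ contains no other blue point.

A set cover thus gives a solution to both versions. Conversely, a solution to either version is a variable-radius solution. Replacing each element point in it by a set covering that element gives a set cover that is no larger. □

**Proposition 2.2** *Suppose that each set of a tape system has a weight $2^s$, with $1\le s\le s_0$. There is an unweighted tape system whose optimum is the minimum weight of a cover. It has one more field, and at most $2^{s_0}$ times as many elements and sets.*

**Proof:** Copy each element once for each string of $s_0$ bits, and each set of weight $2^s$ once for each string of $s$ bits. Require in addition that the set's string be a prefix of the element's. This is a window condition. Taking all copies turns a cover of weight $w$ into a cover of size $w$. Conversely, given a cover of size $w$, the copies compatible with a random string of $s_0$ bits give a cover of the original system of expected weight $w$. □

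### 2.2 Projection games, keys and locks

A *projection game* consists of a bipartite multigraph $(U,V,E)$, label sets $\Sigma$ for $U$ and $\Sigma'$ for $V$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges that can be satisfied. In the $\rho$-fold product, vertices, edges and labels are $\rho$-tuples, and the maps act coordinatewise. We use three published results.

**Theorem 2.3**

(a) *[17] There is a constant $\beta\ge1$ such that, for $1/\nu\le\delta\le1/2$, a 3SAT formula of size $\nu$ can be converted into a projection game with $|\Sigma|\le\exp(\delta^{-\beta})$ and $|\Sigma'|\le\delta^{-\beta}$. The time is polynomial in $\nu$ and $\exp(\delta^{-\beta})$. The value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

(b) *[7, Corollary 1.3] If a projection game has value at most $\delta$, its $\rho$-fold product has value at most $(4\delta)^{\rho/4}$.*

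(c) *[9] For $0<\delta,\gamma\le1/2$, the walks on an explicit expander give $2^{\ell+O(\Delta)}$ sequences of $\Delta=O(\delta^{-2}\log(1/\gamma))$ points of $\{0,1\}^\ell$ with the following property. For any subset of density $s$, all but a $\gamma$ fraction of the sequences have at most $(s+\delta)\Delta$ entries in the subset.*

**Proposition 2.4** *There is an absolute constant $\rho$ and a polynomial-time reduction from formulas of large size $\nu$ to projection games $\mathcal G_0$ with the following properties. All left degrees equal $\Delta$, and $\Delta,|\Sigma'|\le(\log\nu)^{1/4}$. The $\rho$-fold product $\mathcal G$ of $\mathcal G_0$ has value 1 if the formula is satisfiable, and at most $(\log\nu)^{-11}$ otherwise.*

**Proof:** Apply (a) with $\delta=(\log\nu)^{-1/(5\beta+10)}$. Put $\ell=\lceil\log|E|\rceil$. For each left vertex $u$, map $\{0,1\}^\ell$ to the edges at $u$ so that no edge receives more than twice its share. Apply (c) with $\gamma=\delta/|\Sigma|$. For every edge $(u,v)$ and every sequence, create a new left vertex, whose $\Delta$ edges are copies of the edges at $u$ named by the sequence. This defines $\mathcal G_0$. It has polynomial size, $\Delta=O(\delta^{-\beta-2})$, and value 1 is preserved.

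In the unsatisfiable case, fix the right labels, and let $s(u)$ be the largest fraction of the original edges at $u$ that one label satisfies. The degree-weighted average of $s(u)$ is at most $\delta$. By a union bound over $\Sigma$, all but a $\delta$ fraction of the copies of $u$ can satisfy at most a $2s(u)+\delta$ fraction of their edges. So $\mathcal G_0$ has value at most $4\delta$. Now apply (b). □

From now on $U,V,E,\Sigma$ refer to $\mathcal G$. Let $t$ be a large constant power of 2, and put
$$D=t^7,\qquad\theta=(\log t)/t .$$
Let $g$ be the least power of 16 that is at least $t(D+2)\log(\nu|E||\Sigma|)$. This will be the gap. We take $\nu$ large in terms of $t$. For fixed $t$, the number $g$ is of order $\log\nu$, so the value in the unsatisfiable case is at most $g^{-10}$. In the rest of this section the constants in $O(\cdot)$ do not depend on $t$.

Let $F$ be the field with $g^4$ elements, written as bit strings, and regard the right labels of $\mathcal G_0$ as elements of $F$. A *hash function* is a map
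$$h(b_1,\dots,b_\rho)=\mu+\lambda_1b_1+\dots+\lambda_\rho b_\rho,\qquad\mu,\lambda_1,\dots,\lambda_\rho\in F.$$
A random hash function has uniform, pairwise independent values.

The next construction lets a set test the hash of a projected label without learning the edge or the hash function.

**Proposition 2.5** *One can define* keys *for each $(u,a)\in U\times\Sigma$, each with a* value *in $F$, and* locks *for each edge $e=(u,v)$ and hash function $h$, each with a* shift *$\sigma\in F$, so that the following hold.*

1. *For each $a$, the relation "fits" is a bijection between the keys for $(u,a)$ and the locks for $(e,h)$. Keys for other left vertices do not fit.*
2. *The key for $(u,a)$ that fits a lock has value $h(\pi_e(a))+\sigma$.*
3. *The number of keys for $(u,a)$ is a fixed power of 2, of size $e^{o(g)}$.*
4. *A lock occupies $16\rho+1$ fields, and a key fits when it matches all of them.*

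**Proof:** Write $F$ as a direct sum of additive subgroups $F_1,\dots,F_{16}$, each of size $g^{1/4}$. For each $s=(k,l)\in[\rho]\times[16]$ we use a tape with symbols in $F$, whose positions are the pairs $(\iota,\lambda)\in[\Delta]\times F_l$. There are at most $\sqrt g$ positions. Given $(u,a)$, let $\phi_s(\iota,\lambda)$ be $\lambda$ times the projection of $a_k$ along the $\iota$th edge at $u_k$ in $\mathcal G_0$.

A key for $(u,a)$ chooses, for each $s$, an element $z_s\in F$ and a tape satisfying
$$y_p=x_p+\phi_s(p)+z_s\quad\text{at every position }p .$$
Its value is $\sum_s z_s$.

The pair $(e,h)$ selects a position $p_s=(\iota,\lambda)$, where $\iota$ is the number of the $k$th component of $e$ at $u_k$, and $\lambda$ is the $F_l$-component of $\lambda_k$. Then $\sum_s\phi_s(p_s)=h(\pi_e(a))+\mu$. A lock holds the name $u$ and an arbitrary window at $p_s$ for each $s$. Its shift is $\mu$ plus the sum over $s$ of the values $x_{p_s}+y_{p_s}$ shown in these windows. A key fits if the names agree and its tapes match the windows. Agreement of names is a window condition on a tape with one position.

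Given $a$, the window at $p_s$ determines $z_s=x_{p_s}+y_{p_s}+\phi_s(p_s)$. It then determines the whole tape, because it shows exactly one symbol at every other position. This proves the bijection, and summing over $s$ gives the value. The remaining claims follow by counting. □

### 2.3 The reduction

**Cells.** Put $K=Dg$ and $Q=\frac12\log g$. For $0\le q\le Q$ put
$$K_q=32^qK,\qquad J_q=\frac{g}{2^qt},\qquad r_q=\frac{K_q}{J_q}=64^qt^8 .$$
These are powers of 2, and $K_q\le g^4$. A *cell of level $q$* is the set of elements of $F$ with a given prefix of $\log K_q$ bits. We identify the cell with its prefix. When an element of $F$ is used as a cell, it is truncated to the level in question.

Divide the cells of level 0 into $G=D^2t$ *groups* according to their first $\log G$ bits.

For $q\ge1$, write a cell of level $q$ as $c=(c',c'')$, where $c'$ has $\log J_q$ bits. We call $c''$ the *offset* and regard it as an element of the field $\mathbb F_{r_q}$. A binary matrix $A$ of size $\log J_q\times\log r_q$ assigns to $c$ the *bucket* $b_A(c)=c'+Ac''$. This map is additive, and a cell is determined by its bucket and offset. For random $A$, two distinct cells share a bucket with probability at most $1/J_q$. Each level $q\ge1$ has 64 *rounds*, and all rounds are numbered in order of increasing level.

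**Configurations.** There are $D$ *main provers* $1,\dots,D$ and two *repair provers* $D+1,D+2$. A *configuration* consists of the following data.

1. Edges $e_i=(u_i,v)$ for $1\le i\le D+2$, with a common right endpoint; a hash function $h$; and a lock for each $(e_i,h)$, with shift $\sigma_i$.

2. For each main prover $i$, a list of $G$ *main tapes* with one-bit symbols. There is one tape for each group, and its positions are the cells of that group in lexicographic order. Prover $i$ *claims* a cell $c$ of level 0 if there is a flip at position $c+\sigma_i$.

3. A matrix $A_j$ for each round $j$. Each repair prover $i$ has an *index tape* with one position per round, satisfying
$$x_j+y_j=(A_j,\ b_{A_j}(\sigma_i)).$$

4. For each repair prover $i$, a *work tape*. Its positions are the pairs $(j,b)$ of a round and a bucket, in lexicographic order. At level $q$ its symbols lie in $\mathbb F_{r_q}^4\times\{0,1\}$. If the two symbols at a position begin with $X,Y\in\mathbb F_{r_q}^4$, the *color* of the position is
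$$\chi(X,Y)=X_1Y_1+X_2Y_2+X_3Y_3+X_4+Y_4 .$$
Prover $i$ *claims* a cell $c$ of level $q$ if, for some round $j$ of that level, position $(j,b_{A_j}(c))$ has a flip and has color $(c+\sigma_i)''$.

The fields of a configuration are its locks and tapes. There are $O(DG)=O(t^{22})$ fields.

**Sets.** Every set belongs to one prover and includes a key, which must fit that prover's lock. Let $z$ denote the value of the key. The sets are divided into classes.

- For a main prover $i$, a set of class $i$ consists of a key and a flip window at position $z$ of the main tapes.
- For a repair prover $i$ and a round $j$, a set of class $(i,j)$ consists of a key, a window at $j$ for the index tape, and a flip window for the work tape. If the index window shows $x_j+y_j=(A,s)$, the flip window must be at position $(j,b_A(z)+s)$ and have color $z''$.

All such sets are included. By Proposition 2.5 and the additivity of buckets, we have the following rule.

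$(*)$ *Some set of prover $i$ with a key for $(u_i,a)$ covers the configuration if and only if prover $i$ claims a cell containing $h(\pi_{e_i}(a))$.*

Put $\omega_\ell=1/D$ for a main class $\ell$, and $\omega_\ell=1/(2^qt)$ for a repair class of level $q$. The number $M_\ell$ of sets of class $\ell$ with a key for $(u,a)$ does not depend on $(u,a)$, and is a power of 2. Give every set of class $\ell$ the weight $\omega_\ell/(|U|M_\ell)$.

**Elements.** There are too many configurations for a tight bound, so we restrict the main tapes. A *plan* specifies, for each cell $c$ of level 0, a main prover $T(c)$ and one bit for each main prover. Let $\mathcal L$ be the family of sets of at most $g/t$ cells of level 0.

Given the locks, a plan and a set $L\in\mathcal L$ determine main tapes as follows. The bit for $(c,i)$ is the $x$-symbol at position $c+\sigma_i$ of prover $i$. There is a flip at that position exactly when $T(c)=i$ and $c\notin L$. Adding $\sigma_i$ permutes the groups, so the cells of one group govern exactly one tape of each main prover.

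The plans form a product $\Omega^G$, with one factor per group. Here $|\Omega|=(D2^D)^{K/G}\le2^{2g/t}$ is a power of 2. Put
$$p_0=\frac{e^{-(1+4/t)g}}{2t|\mathcal L|}.$$

**Proposition 2.6** *In polynomial time we can construct a family $\mathcal H$ of at most $e^{O(g/t)}/p_0$ plans that meets every product $\Omega_1\times\dots\times\Omega_G\subseteq\Omega^G$ of density at least $p_0$.*

**Proof:** We use two-point sampling [5]. Identify $\Omega$ with a field, and let $I_m$ consist of its first $m$ elements. Put $\prod_k(\alpha+\alpha' I_{m_k})$ into $\mathcal H$ for all $\alpha,\alpha'\in\Omega$ and all powers of two $m_1,\dots,m_G\le|\Omega|$ with $\prod_k m_k\le(4G)^G/p_0$. Since $G$ is constant, the size bound holds.

If $\Omega_k$ has density $p_k$, let $m_k$ be the least power of 2 that is at least $2G/p_k$, or $|\Omega|$ if that is smaller. For random $\alpha,\alpha'$, the set $\alpha+\alpha' I_{m_k}$ misses $\Omega_k$ with probability at most $1/(2G)$. In the first case this is Chebyshev's inequality. In the second case a miss requires $\alpha'=0$. Hence some $\alpha,\alpha'$ succeed for every $k$. □

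The *elements* are all configurations such that the main tapes come from a plan in $\mathcal H$ and a set in $\mathcal L$, and the claimed cells together cover $F$.

**Proposition 2.7** *The tape system can be built in polynomial time. It has at most $e^{O(\theta g)}$ sets and $e^{(1+O(\theta))g}$ elements. If the formula is satisfiable, it has a cover of weight at most $1+128/t$.*

**Proof:** By the choice of $g$, there are $e^{O(g/t)}$ choices of the edges, or of a pair $(u,a)$. Hash functions, keys, locks, matrices and index tapes contribute a factor $e^{o(g)}$. A single main tape has $O(g/t)$ bits. A work tape has $O(\sum_qJ_q\log r_q)=O(\theta g)$ bits. Also $|\mathcal L|\le(eDt)^{g/t}=e^{O(\theta g)}$. With Proposition 2.6 this gives both counts, and all candidates can be enumerated in time $e^{O(g)}$.

Given a labeling that satisfies every edge, take all sets whose key is for a left vertex and its label. Their weight is $\sum_\ell\omega_\ell\le1+128/t$. In any element, the hash of the label of $v$ lies in a claimed cell. By $(*)$, the element is covered. □

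### 2.4 Finding an uncovered element

Suppose now that the formula is unsatisfiable, and let $\mathcal S$ be any family of sets of weight at most $g$. We show that $\mathcal S$ misses an element. The procedures below serve only this existence proof and need not be efficient.

Let $w_\ell(u,a)$ be the fraction of the sets of class $\ell$ with a key for $(u,a)$ that belong to $\mathcal S$. For a repair class $\ell=(i,j)$, define $w_\ell^{A,b}(u,a)$ in the same way, counting only the sets with matrix $A$ and position $(j,b)$. Each pair $(A,b)$ accounts for equally many sets, so $w_\ell$ is the average of the $w_\ell^{A,b}$.

Given the edges $e_1,\dots,e_{D+2}$, we evaluate each of these functions at the vertex $u_i$ of its own prover, and omit that argument. Put $W_\ell=\sum_aw_\ell(a)$ and $W_\ell^{A,b}=\sum_aw_\ell^{A,b}(a)$. For two such functions $w,w'$, belonging to different provers $i,i'$, define
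$$\operatorname{agr}(w,w')=\sum_{a,a':\ \pi_{e_i}(a)=\pi_{e_{i'}}(a')}w(a)\,w'(a')$$
if both functions have sum at most $g^4$, and $\operatorname{agr}(w,w')=0$ otherwise. Put $g'=(1+1/t)g$.

**Proposition 2.8** *There are edges $e_1,\dots,e_{D+2}$ with a common right endpoint such that:*

1. *$\sum_\ell\omega_\ell W_\ell\le g'$;*
2. *$\operatorname{agr}(w_i,w_{i'})\le1/g$ for distinct main provers $i,i'$;*
3. *for each round $j$, the average of $\operatorname{agr}(w^{A,b}_{D+1,j},w^{A,b}_{D+2,j})$ over $(A,b)$ is at most $1/g$.*

**Proof:** Choose $v$ with probability proportional to its degree, and choose the edges independently and uniformly at $v$. Each $e_i$ is uniform in $E$, so each $u_i$ is uniform in $U$. The sum in (1) has expectation equal to the weight of $\mathcal S$. Thus (1) holds with probability at least $1/(t+1)$.

For any pair $w,w'$, label the game at random as follows. A left vertex $u$ takes label $a$ with probability $w(u,a)/g^4$. A right vertex picks a random incident edge $e'=(u',v)$, picks $a'$ with probability $w'(u',a')/g^4$, and takes $\pi_{e'}(a')$. An arbitrary label is used with the remaining probability, or when the relevant sum exceeds $g^4$. The expected fraction of satisfied edges is at least $g^{-8}\,\mathbb E\operatorname{agr}(w,w')$. Hence $\mathbb E\operatorname{agr}(w,w')\le g^{-2}$.

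Each of the $O(D^2+\log g)$ conditions in (2) and (3) therefore fails with probability at most $1/g$. For large $g$, all three statements hold together with positive probability. □

Fix these edges. Number the main provers so that $W_1\ge\dots\ge W_D$. Then $W_i\le Dg'/i$. Draw $h$ uniformly, and then draw all the locks independently and uniformly.

We write each main or work tape by drawing its $x$-sequence uniformly and then choosing $y_1,y_2,\dots$ in order. The *state* before position $p$ is $(y_1,\dots,y_{p-1},x_p,\dots,x_M)$. The *context* is the state with $x_p$ omitted. A flip window is *blocked* if it is the flip window of a set of $\mathcal S$ whose key fits and whose index window, if it has one, is matched. If we never flip at a blocked flip window, then $\mathcal S$ does not cover the configuration.

Both procedures keep the state exactly uniform. This matters because $\mathcal S$ could block everything in a rare set of states at almost no cost.

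#### The main provers

On a main tape, the flip window at a position is just the context. Say that a cell $c$ is *blocked for $i$* if this flip window is blocked when prover $i$ reaches position $c+\sigma_i$.

**Procedure Pass-On**

Output: a plan and a set $L$ of cells of level 0.

1. Draw all $x$-bits of the main tapes. Hand each cell to an independent, uniformly random main prover.
2. For $i=1,\dots,D$, prover $i$ scans each of its tapes in order. At position $c+\sigma_i$:
   - If it holds $c$ and $c$ is not blocked for $i$, it flips, and we set $T(c)=i$.
   - If it holds $c$ and $c$ is blocked for $i$, it does not flip. It hands $c$ to a uniformly random later prover, or puts $c$ in $L$ if $i=D$.
   - Otherwise it does not flip.
3. For each $c\in L$, choose $T(c)$ uniformly.

Let $Z_i$ be the number of cells that are blocked for $i$ and were not claimed by an earlier prover. Then $|L|=Z_D$. Put $Z=\sum_{i<D}Z_i/(D-i)$.

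**Proposition 2.9** *Given $h$ and the locks, $Z$ is determined by the output, and each output has probability at most $e^Z/|\Omega|^G$. Moreover, $\mathbb EZ\le(1+2/t)g$ and $\mathbb E|L|\le7g/D$.*

**Proof:** An output determines the tapes, and hence which cells are blocked for which provers. Fix an output and its pattern of blocks. For this output to occur, the $x$-bits must be right, and the random choices belonging to each cell, run against this fixed pattern, must give the right result. These choices are independent for different cells.

Let $f_i$ be the probability that a given cell reaches prover $i$ under the fixed pattern. Then
$$f_i=\frac1D+\sum_{\substack{i'<i\\ \text{blocked}}}\frac{f_{i'}}{D-i'},\qquad\text{so}\qquad f_i=\frac1D\prod_{\substack{i'<i\\ \text{blocked}}}\left(1+\frac1{D-i'}\right).$$
A cell outside $L$ contributes the factor $f_{T(c)}$. A cell in $L$ contributes at most $1/D$, because of Step 3. Multiplying, and using $1+s\le e^s$, proves the first assertion.

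Now condition also on everything that precedes the turn of prover $i$, other than its own $x$-bits. Each step of its turn flips one bit of the state or leaves it alone, depending only on the other bits. Such a step is a bijection, so the state remains uniform. Thus $c$ is blocked for $i$ with probability $\psi_i(c)$, the fraction of blocked contexts at its position, whatever happened earlier.

If $c$ is unclaimed before the turn of $i$, then its first holder either is one of $i,\dots,D$ or found it blocked. Given $h$ and the locks, the expectation of $Z_i$ is therefore at most
$$\sum_c\psi_i(c)\left(\frac{D-i+1}D+\frac1D\sum_{i'<i}\psi_{i'}(c)\right).$$

Given $h$, the key for $(u_i,a)$ that fits a random lock is uniform. Its sets lie at position $c+\sigma_i$ exactly when $h(\pi_{e_i}(a))\in c$. A union bound gives
$$\mathbb E[\psi_i(c)\mid h]\le m_i(c):=\sum_{a:\ h(\pi_{e_i}(a))\in c}w_i(a).$$
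We have $\sum_cm_i(c)=W_i$. For $i'\ne i$, pairwise independence and Proposition 2.8 give
$$\mathbb E\sum_cm_i(c)m_{i'}(c)\le W_iW_{i'}/K+1/g .$$
The locks are independent given $h$, and $\frac1D\sum_{i'}W_{i'}/K\le g'/K\le2/D$. Consequently
$$\mathbb EZ_i\le\frac{D-i+3}{D}\,W_i+\frac1g .$$
Taking $i=D$ bounds $\mathbb E|L|$. Using $W_i\le Dg'/i$, we also get
$$\mathbb EZ\le g'+3g'\sum_{i<D}\frac1{i(D-i)}+\frac Dg\le g'\left(1+\frac{6(1+\ln D)}D\right)+1\le(1+2/t)g.\qquad\square$$

#### The repair provers

The repair provers must now claim every point of the cells in $L$.

**Procedure Repair**

Draw the $x$-sequences of the index and work tapes uniformly. Declare the cells of $L$ *pending*. For $q=1,\dots,Q$, replace each pending cell by its 32 subcells of level $q$, and perform the following steps for each round $j$ of level $q$.

1. If more than $J_q/2$ cells are pending, record an *overflow* and discard them all.
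2. Draw $A_j$ uniformly. This determines $y_j$ on both index tapes.
3. For each bucket $b$ in order, let $o$ be the offset of the pending cell in that bucket if there is exactly one, and let $o=0$ otherwise. Write position $(j,b)$ of both work tapes by `Steer`$(o)$.
4. Remove the claimed cells from the pending set.

The procedure *succeeds* if there is no overflow and nothing is pending at the end.

The request $o$ depends on earlier blocks, and those may depend on the symbols we are about to overwrite. Simply writing the requested color would therefore bias the state. The routine `Steer` removes this bias.

Call $h$, the locks, the output of `Pass-On`, the $x$-sequences of the index tapes, and the matrices drawn so far the *background*. All distributions in `Steer` are conditional on the background. Let $\Gamma$ be the pair of contexts of the work tapes, and let $(X^i,\xi^i)$ be the current $x$-symbol of repair prover $i$. We write $X$ and $\xi$ for the corresponding pairs, and put $r=r_q$.

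**Procedure Steer$(o)$**

1. Draw a guess $\hat\xi\in\{0,1\}^2$ uniformly. If $\hat\xi=\xi$, put $\hat o=o$. Otherwise draw $\hat o$ from the conditional distribution of $o$ given the present values of $\Gamma,X$ and the value $\hat\xi$ for $\xi$.
2. For each repair prover $i$, draw the first three coordinates of $\hat Y^i$ uniformly. Choose the fourth so that $\chi(X^i,\hat Y^i)=\hat o+\sigma_i''$.
3. Using only $\Gamma$, $\hat Y$ and fresh randomness, produce a pair $Y$ that is uniform given $\Gamma$ and equals $\hat Y$ with the largest possible probability.
4. Prover $i$ writes $(Y^i,\xi^i)$ if the flip window given by its context, $X^i$ and $Y^i$ is blocked. Otherwise it writes $(Y^i,\xi^i+1)$.

**Proposition 2.10** *Given the background, the pair of work tape states is always uniform. In each call of* `Steer`*, $\Pr[Y\ne\hat Y]\le r^{-1/2}$.*

**Proof:** The states are uniform at the start, and drawing an independent matrix does not affect this. Suppose they are uniform before a call.

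Given $(\Gamma,X,\xi)$, the distribution of $\hat o$ is the average of the four conditional distributions of $o$, one for each value of $\hat\xi$. This average does not depend on $\xi$. Hence $\xi$ is independent of $(\Gamma,X,\hat o)$, and so of $(\Gamma,X,Y)$. Step 4 adds to $\xi$ a function of $(\Gamma,X,Y)$, so the new bits are uniform and independent of $(\Gamma,Y)$. By Step 3, $(\Gamma,Y)$ is uniform. The new states are therefore uniform.

For the second claim we use the collision argument of the leftover hash lemma [12]. Fix $\Gamma$. Take two independent copies of $(X,\hat o)$, and apply Step 2 to both with the same six random coordinates. Except with probability $2r^{-3}$, the copies of $X^i$ differ within their first three coordinates for both provers. In that case the two resulting pairs of fourth coordinates coincide with probability exactly $r^{-2}$. So the collision probability is at most $r^{-2}(1+2/r)$.

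By Cauchy–Schwarz, the total variation distance of $\hat Y$ from uniform is at most $\frac12\sqrt{2/r}$. This distance is the probability of a change in Step 3. □

**Proposition 2.11** `Repair` *fails with probability $O(t^{-2})$.*

**Proof:** Put $n_q=g/(4^qt^3)$, so that $n_q\ge n_Q=t^{-3}$. Consider a round $j$ of level $q$, and let $\ell,\ell'$ be its two classes. Call a bucket *bad* if $Y\ne\hat Y$ in its call of `Steer`, or if the flip windows given by $\hat Y$ are blocked for both provers. We first show that the expected number of bad buckets is at most $4n_q$.

Fix a bucket $b$, and condition on $h$ and on $A_j=A$. For each prover, consider its lock, its index window at $j$, its context, $X^i$, and the first three coordinates of $\hat Y^i$. By Proposition 2.10, these data are independent for the two provers. The lock is uniform. Given the lock, the other data are uniform subject only to the prescribed value of $x_j+y_j$ on the index tape.

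For each cell $c$ in bucket $b$, complete these data to a flip window of color $(c+\sigma_i)''$. Only a key for a label $a$ with $h(\pi_{e_i}(a))\in c$ can block it. For such a label, the fitting key, the index window and this flip window form a uniformly random set among those counted in the definition of $w_{i,j}^{A,b}(a)$. So this flip window is blocked with probability at most
$$\sum_{a:\ h(\pi_{e_i}(a))\in c}w_{i,j}^{A,b}(a).$$

If both provers are blocked at $\hat Y$, then both are blocked for the same cell $c$, namely the one with offset $\hat o$. Multiply the two bounds, sum over the $r$ cells of the bucket, and average over $h$. When $W_\ell^{A,b},W_{\ell'}^{A,b}\le g^4$, the probability that both are blocked is at most
$$\frac{r\,W_\ell^{A,b}W_{\ell'}^{A,b}}{K_q^2}+\frac{\operatorname{agr}(w_\ell^{A,b},w_{\ell'}^{A,b})}{J_q}.$$
Since $\min(1,s)\le\sqrt s$, we may replace the first term by $\sqrt r\,(W_\ell^{A,b}+W_{\ell'}^{A,b})/K_q$. The resulting bound also holds when one of the sums exceeds $g^4$, because it is then greater than 1.

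Sum over $b$, average over $A$, and add the changes made in Step 3 of `Steer`. By Propositions 2.8 and 2.10, the expected number of bad buckets is at most
$$\frac{W_\ell+W_{\ell'}}{\sqrt r}+\frac1g+\frac{J_q}{\sqrt r}\le\frac{2^qt\,g'}{8^qt^4}+n_q+n_q\le4n_q .$$

After Step 1 of the round, at most $J_q/2$ cells are pending. The matrix $A_j$ is fresh, so each of them is alone in its bucket with probability at least $1/2$. The guess in its bucket is right with probability $1/4$, independently of the past. When both events occur, the cell is claimed unless the bucket is bad. Hence a round takes the expected number of pending cells from $s$ to at most $\frac78s+4n_q$.

We claim that this expectation is at most $5000n_q$ throughout level $q$. It holds at the start of level 1, because $32\,\mathbb E|L|\le224g/t^7$. Each round preserves it. Since $(7/8)^{64}<1/1000$, the expectation after 64 rounds is at most $5n_q+32n_q=37n_q$. After subdivision it is at most $32\cdot37n_q=4736n_{q+1}$. This proves the claim.

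By Markov's inequality, an overflow occurs with probability at most
$$\sum_q64\cdot\frac{5000n_q}{J_q/2}=O(t^{-2}).$$
A cell remains pending at the end with probability at most $37n_Q=37t^{-3}$. □

#### Completing the proof

**Proposition 2.12** *If the formula is unsatisfiable, every cover has weight greater than $g$.*

**Proof:** Let $\mathcal S$ have weight at most $g$, and run both procedures. By Proposition 2.9 and Markov's inequality, $Z\le(1+4/t)g$ with probability at least $2/(t+4)\ge1/t$, and $|L|>g/t$ with probability at most $7t^{-6}$. By Proposition 2.11, the event
$$Z\le(1+4/t)g,\qquad L\in\mathcal L,\qquad\texttt{Repair}\text{ succeeds}$$
has probability at least $1/(2t)$. Fix $h$ and the locks so that its conditional probability is still at least $1/(2t)$.

Call $L\in\mathcal L$ *repairable* if some choice of matrices, index tapes and work tapes has no flip at a blocked flip window and claims cells covering every cell of $L$. Call a plan *safe for $L$* if the main tapes that it determines with $L$ have no flip at a blocked flip window.

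On the event above, `Pass-On` outputs a repairable $L$ and a plan that is safe for it. By Proposition 2.9, each output arising on this event has probability at most $e^{(1+4/t)g}/|\Omega|^G$. Hence, for some repairable $L$, the safe plans have density at least $p_0$.

With $L$ and the locks fixed, safety is a separate condition on each group, because different groups govern different tapes. The safe plans thus form a product, and by Proposition 2.6 one of them lies in $\mathcal H$. Combine it with a repair of $L$. The claimed cells cover $F$, so the resulting configuration is an element. No set of $\mathcal S$ covers it. □

We can now state the main theorem.

**Theorem 2.13** *For every $\epsilon\in(0,1)$ there is a dimension $d=O(\epsilon^{-23})$ such that approximating class cover in Euclidean $\Re^d$ within $(1-\epsilon)\ln n$ is NP-hard. The same holds for the variable-radius version.*

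**Proof:** Build the weighted tape system. If some element lies in no set, the formula is unsatisfiable by Proposition 2.7. Otherwise, note that the ratios between the weights are powers of 2 of size at most $e^{O(\theta g)}$. Rescale the weights and apply Propositions 2.2 and 2.1. We obtain a class cover instance in dimension $O(t^{22})$ with
$$\ln n\le(1+O(\theta))g .$$
Up to the known scaling factor, its optimum is at most $1+128/t$ if the formula is satisfiable, and greater than $g$ otherwise.

Choose $t=O(\epsilon^{-1}\log(2/\epsilon))$ so that $(1-\epsilon)(1+O(\theta))(1+128/t)\le1$. A $(1-\epsilon)\ln n$-approximation then distinguishes the two cases. □

## 3 A $(1-1/d+o(1))\ln n$-approximation algorithm

No single dimension works for every $\epsilon$. To see this, we balance the greedy bound against an $\epsilon$-net bound in the manner of [2, 13]. The ingredients are standard.

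As observed in [3], the optimal radius can be taken to be the distance from some blue point to its nearest red point. It therefore suffices to solve at most $n$ instances of covering $B$ by given open balls, one for each such radius, and to return the best answer. The variable-radius version is a single instance of this kind.

**Algorithm Two-Greedy**

Input: a set $B\subset\Re^d$ of at most $n$ points, and at most $n$ balls that cover it.

Output: a subfamily that covers $B$.

1. Compute an optimal fractional cover, of value $\tau$.
2. Select a list $H$ of $m=\lceil\tau\ln^3n\rceil$ balls such that each point lies in at least $(1-2/\ln n)m/\tau$ of them.
3. Run the greedy algorithm on the original instance.
4. Identify points that lie in the same balls of $H$, and run the greedy algorithm on the resulting classes, using only $H$.
5. Return the smaller cover.

**Theorem 3.1** *For fixed $d$, both versions of class cover in $\Re^d$ can be approximated within $(1-1/d)\ln n+O(\log\log n)$ in deterministic polynomial time.*

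**Proof:** For Step 2, sample the balls independently in proportion to the fractional cover. By Chernoff's bound, each point fails the requirement with probability at most $n^{-2}$. Pessimistic estimators [21] make the selection deterministic.

Suppose that at most $N$ elements have a fractional cover of value $s$, with $1\le s\le N$. Each greedy step removes at least a $1/s$ fraction of the remaining elements. After $\lceil s\ln(N/s)\rceil$ steps at most $s$ remain, so greedy uses at most $s(\ln(N/s)+2)$ sets.

Step 3 therefore uses at most $\tau(\ln n-\ln\tau+2)$ balls. In Step 4 there are $O(m^d)$ classes, by the usual bound for an arrangement of $m$ spheres in $\Re^d$, and $H$ has a fractional cover of value $\tau/(1-2/\ln n)$. So Step 4 uses at most $\tau((d-1)\ln\tau+O(\log\log n))$ balls. Finally, $\tau$ is at most the optimum, and
$$\min\{\ln n-\ln\tau,\ (d-1)\ln\tau\}\le(1-1/d)\ln n.\qquad\square$$

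## 4 Applications to Classification

A class cover is a witness set for a one-dimensional map of Cowen and Priebe [6] that separates the two classes. Its minimum size was proposed in [3] as a measure of how well separated the classes are. Theorem 2.13 applies to estimating this number as well as to finding the centers. Even with a bounded number of features, it is NP-hard to distinguish data that need at most $k$ centers from data that need more than $(1-\epsilon)k\ln n$.

Cannon and Cowen also suggested fixing $k$ and minimizing the number of incidences between red points and the chosen balls. An algorithm with any multiplicative guarantee for that objective must return no incidences when the optimum is zero. Unless P $=$ NP, no polynomial-time algorithm has such a guarantee in the dimension of Theorem 2.13, even if it may use $(1-\epsilon)k\ln n$ centers.

The construction also applies to choosing a classifier from a given list of balls or linear threshold rules.

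**Corollary 4.1** *For some $d=O(\epsilon^{-23})$, set cover and hitting set for given points and given unit balls in $\Re^d$ are NP-hard to approximate within $(1-\epsilon)\ln n$, where $n$ counts the points and the balls. The same holds for halfspaces.*

**Proof:** In the proof of Proposition 2.1, a set covers an element exactly when $|p-c|\le1$, and exactly when $\langle P,C\rangle\le1$. Both conditions are symmetric in the two vectors, so either side may serve as the points. □

## 5 Conclusions and Open Problems

Let $c_d$ be the infimum of the constants $c$ for which class cover in $\Re^d$ has a polynomial-time $(c+o(1))\ln n$-approximation. If P $\ne$ NP, we have shown that
$$1-O(d^{-1/23})\le c_d\le1-1/d .$$
The advantage of a fixed dimension is thus positive, and decays polynomially in $d$. We do not know whether $1-c_d$ has order $1/d$. Our reduction needs a large constant dimension and gives no information about small $d$.

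The proof uses the Euclidean norm to realize a flip window as a single set. With axis-parallel boxes, the two directions of a flip become separate sets, and the argument of Proposition 2.9 loses a factor of two. We leave open the corresponding threshold for the $L_\infty$ norm.
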